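\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Smin}{S_p^{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Approximating every admissible additivity gap of minimum output
$p$-R\'enyi entropy, for all $p\ge0$ and boundedly many channel uses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum output $p$-R\'enyi entropy is known to be nonadditive at every
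order $p$. We determine which violations can occur. For finitely many
channels and a fixed bound on the total number of uses, the additivity
gap is a function of $p\in[0,\infty]$ and of the number of copies of
each channel. It is continuous in $p$, superadditive in the numbers of
copies, and zero for a single use. We prove that every function with
these properties is a uniform limit, from below, of the gaps of
finite-dimensional channels. Moreover, one channel can violate
additivity by an arbitrarily large amount on a given closed set of
orders and be exactly additive with every other channel outside a given
neighborhood of that set. For each fixed $0<p<1$, again with a bounded
number of uses, we also show that the entropies themselves can match any
nonnegative monotone subadditive function, up to an additive error
depending only on $p$ and the number of uses. The constructions are
probabilistic.
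\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

An entangled input can make two quantum channels jointly less noisy than
they are separately. Let $S_p$ be the R\'enyi entropy of order
$p\in[0,\infty]$, and put $\Smin(\Phi):=\min_\rho S_p(\Phi(\rho))$.
Product inputs show that
\begin{equation}\label{eq:subadditivity}
 \Smin(\Phi\otimes\Psi)\le\Smin(\Phi)+\Smin(\Psi).
\end{equation}
We call $\Phi$ \emph{strongly additive at order $p$} if equality holds
for every finite-dimensional $\Psi$. At $p=1$, equality for all pairs is
equivalent to additivity of the Holevo quantity~\cite{Shor}.

The inequality can be strict. This was shown by Werner and Holevo for
$p>4.79$~\cite{WH}, by Hayden and Winter for $p>1$~\cite{HW}, by Cubitt,
Harrow, Leung, Montanaro, and Winter near $p=0$~\cite{CHLMW}, and by
Hastings at $p=1$~\cite{Hastings}. Leung, Lovitz, Nechita, and Wu proved
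that a violating pair exists for each $p>0$~\cite{LLNW}. Other recent
work gives a gap of almost one bit at all orders at once~\cite{ZZCW},
unbounded gaps at $p=1$~\cite{Wang}, and unbounded gaps uniformly on
$[p_0,\infty]$ for any $p_0>0$~\cite{SG,ZCW}.

These are lower bounds on a two-copy gap. They do not say whether a
violation at one order forces a violation at another, or how the gaps of
different tensor products constrain each other. To pose both questions
together, fix integers $m\ge1$ and $L\ge2$, and let
\[
 \mc N:=\{\bn\in\mb Z_{\ge0}^m:1\le|\bn|\le L\},
 \qquad |\bn|:=n_1+\dots+n_m.
\]
For channels $\Phi_1,\dots,\Phi_m$, write
$\Phi^{\otimes\bn}:=\bigotimes_i\Phi_i^{\otimes n_i}$ and define the
\emph{additivity gap}
\begin{equation}\label{eq:gap}
 \Delta_p(\bn):=\sum_{i=1}^mn_i\Smin(\Phi_i)-\Smin(\Phi^{\otimes\bn}).
\end{equation}
A real function $(p,\bn)\mapsto g_p(\bn)$ on $[0,\infty]\times\mc N$ is
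\emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item it is continuous in $p$ on the compact interval $[0,\infty]$;
\item $g_p(\bn)=0$ when $|\bn|=1$;
\item $g_p(\bn+\bn')\ge g_p(\bn)+g_p(\bn')$ when $\bn,\bn',\bn+\bn'\in\mc N$.
\end{enumerate}
Every additivity gap is admissible, by \eqref{eq:subadditivity} and
Lemma~\ref{lem:basic}. Our main result is that, up to an arbitrarily
small error, there is no other restriction.

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $L\ge2$. For every admissible $g$ and every
$\varepsilon>0$, there are finite-dimensional quantum channels
$\Phi_1,\dots,\Phi_m$ such that
\begin{equation}\label{eq:main}
 g_p(\bn)-\varepsilon\le\Delta_p(\bn)\le g_p(\bn)
 \qquad\text{for all }p\in[0,\infty],\ \bn\in\mc N,
\end{equation}
and every $\Phi_i$ is strongly additive at each order $p$ for which
$g_p$ vanishes on all of $\mc N$.
\end{theorem}

Thus the admissible functions are exactly the uniform closure of the set
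of additivity gaps. Since $\Delta\ge0$, additivity holds exactly
wherever $g$ vanishes. Taking $m=1$, $L=2$, and a continuous bump
function of $p$ gives the following.

\begin{corollary}\label{cor:orders}
Let $C\subseteq U\subseteq[0,\infty]$, with $C$ closed and $U$ open, and
let $T>0$. There is a finite-dimensional channel $\Phi$ that satisfies
$\Smin(\Phi\otimes\Phi)\le2\Smin(\Phi)-T$ for all $p\in C$ and is
strongly additive at every $p\notin U$.
\end{corollary}

The case $C=U=[0,\infty]$ contains the main theorem of~\cite{LLNW}. At
the other extreme, a violation can be confined to an arbitrarily small
neighborhood of any order. A channel can also be strongly additive at
$p=1$ and violate additivity at all orders outside a small neighborhood
of $1$.

Below the von Neumann point, we can prescribe the entropies themselves.
The function $\bn\mapsto\Smin(\Phi^{\otimes\bn})$ is nonnegative,
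subadditive, and nondecreasing in each coordinate
(Lemma~\ref{lem:basic}). The converse holds up to a bounded error.

\begin{theorem}\label{thm:entropies}
Fix $m\ge1$, $L\ge2$, $p\in(0,1)$, and $\varepsilon>0$. For every
nondecreasing subadditive $f:\mc N\to[0,\infty)$, there are
finite-dimensional channels $\Phi_1,\dots,\Phi_m$ such that
\[
 f(\bn)-\varepsilon\le\Smin(\Phi^{\otimes\bn})
 \le f(\bn)+\frac{|\bn|\log2}{1-p}
 \qquad\text{for all }\bn\in\mc N.
\]
\end{theorem}

The error is independent of $f$. Rescaling $f$ therefore shows that, for
$0<p<1$, every homogeneous linear inequality among these entropies that
is valid for all channels follows from nonnegativity, monotonicity, and
subadditivity.

\subsection{Overview of the proof}

\subsubsection{Pairs of channels that save one bit per match}
We construct pairs $(\Lambda_j^+,\Lambda_j^-)$ with the following
property. For a bounded number of uses, a product of $a_j$ copies of
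$\Lambda_j^+$ and $b_j$ copies of $\Lambda_j^-$ has minimum output
entropy close to
\begin{equation}\label{eq:intro-matching}
 \log(\text{output dimension})-\sum_j\min\{a_j,b_j\}\log2.
\end{equation}
The main task is to show that no input does better, however it is
entangled across the uses. The channels are built from Gaussian
matrices, with $\Lambda_j^-$ using the transposes of the matrices of
$\Lambda_j^+$. A Wick expansion reduces the problem to counting cycles
of a partial map, and each cycle consumes one matched pair. We use one
family of pairs for a bounded interval of orders and a second family for
the remaining orders.

\subsubsection{Adjusting the dependence on the order}
Appending a fixed state $\sigma$ to the output adds $S_p(\sigma)$ to the
entropy. We show that differences $S_p(\sigma)-S_p(\tau)$ are dense in
the continuous functions on $[0,\infty]$. If the sender may choose among
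several branches of a channel, we can therefore set the relative entropy
cost of each branch to be almost any function of $p$.

\subsubsection{From pairs to arbitrary groups of channel uses}
For each $\be\in\mc N$, we arrange $|\be|$ branches along a path and
place many matched pairs on each edge. The branch costs cancel the
savings on the edges, except for a net gain of $g_p(\be)$ when the whole
path is used. Incomplete paths gain nothing. The best gain for $\bn$
then comes from packing complete paths into $\bn$, and superadditivity
identifies it with $g_p(\bn)$.

\subsection{Comparison with previous work}

The closest construction is that of Zhen, Zhu, Chen, and
Wang~\cite{ZZCW}, which builds on the products of free groups used by
Collins and Youn~\cite{CY}. From~\cite{ZZCW} we take the idea of placing
matrices on commuting tensor factors so that the rank of the Bell output
is nearly halved. Their channel is real and pairs with itself. We need
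channels that pair only with a designated partner, together with sharp
bounds for products with repetitions. For large orders we use the local
normalization of a generalized Choi operator from~\cite{LLNW}. Bell
inputs are used as in~\cite{HW}. Fukuda and Nechita~\cite{FN} showed
that products of Bell states are optimal, within a class of
asymptotically well-behaved inputs, for powers of a conjugate pair of
random channels. Our bound applies to a different model and to all
inputs. The moment comparison behind it is in the spirit of Haagerup and
Thorbj\o rnsen~\cite{HT}.

The direct-sum formula for minimum output entropy is due to Fukuda and
Wolf~\cite{FW}. Switches and erasures were used in~\cite{CEMOPS} to
construct channels for which many uses are needed to detect quantum
capacity.

Theorem~\ref{thm:entropies} has no analogue for $p>1$ with an error
independent of $f$. Indeed, the recent preprint~\cite{Conj} proves that
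for each such $p$ there is $\alpha_p>0$ with
$\Smin(\bigotimes_i\Phi_i)\ge\alpha_p\sum_i\Smin(\Phi_i)$ for all
channels. This excludes large constant $f$ when $L>1/\alpha_p$. We do
not use that result in our proofs, and we do not treat $p=0$ or $p=1$ in
Theorem~\ref{thm:entropies}.

Unlike~\cite{SG,ZCW}, we give neither explicit channels nor dimension
bounds. Our channels depend on $L$. Apart from the strong additivity
assertion, we make no claim about more than $L$ uses.

Section~\ref{sec:prelim} fixes notation and states the random-matrix
input. Section~\ref{sec:moments} bounds the output moments, and
Section~\ref{sec:pairs} constructs the matched pairs.
Section~\ref{sec:offsets} treats the appended states, and
Section~\ref{sec:main-proof} proves both theorems. The appendix proves
the Gaussian norm estimate.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural.
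We write $[n]=\{1,\dots,n\}$, $\tr$ for the normalized trace,
$\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Euclidean
norm of an array. The Bell state on $\mb C^N\otimes\mb C^N$ is
$\psi_N^+$.

We have $S_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$, extended to
$p=0,1,\infty$ by continuity. It is nonincreasing in $p$, additive on
product states, and satisfies $S_p\le\frac p{p-1}S_\infty$ for $p>1$. It
is also quasi-concave: the entropy of a mixture is at least the smallest
entropy of its components. In particular, $\Smin$ is attained on a pure
input.

The \emph{switch} between channels $\Phi_o$ with input spaces $\mc H_o$
is the channel $\rho\mapsto\bigoplus_o\Phi_o(\rho_{oo})$ with input
space $\bigoplus_o\mc H_o$, where $\rho_{oo}$ are the diagonal blocks.

\begin{lemma}\label{lem:basic}
Let $\Phi,\Psi$ be channels and $p\in[0,\infty]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Phi$ is the switch between the $\Phi_o$, then
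$\Smin(\Phi\otimes\Psi)=\min_o\Smin(\Phi_o\otimes\Psi)$.
\item $\Smin(\Phi\otimes\Psi)\ge\Smin(\Psi)$.
\item The function $p\mapsto\Smin(\Phi)$ is continuous on $[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every output in (i) is a mixture of outputs of the
$\Phi_o\otimes\Psi$, and each of these occurs. Quasi-concavity gives
(i).

For (ii), take a pure input and its Stinespring image on $BEB'E'$, where
$B',E'$ are the output and environment of $\Psi$. Measure $E$ in a
basis. Some outcome leaves a pure state on $BB'E'$ for which
$S_p(BB')=S_p(E')$ is at most the original output entropy. Now measure
$B$. Some outcome leaves a pure state on $B'E'$ for which
$S_p(E')=S_p(B')$ is no larger. This vector lies in the range of the
Stinespring isometry of $\Psi$.

For (iii), $S_p(\rho)$ is jointly continuous for $p\in(0,\infty]$. If
$p_j\downarrow0$, pass to a subsequence along which minimizing outputs
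$\omega_j$ converge to an output $\omega$. For fixed $p>0$ and large
$j$, we have $S_p(\omega_j)\le S_{p_j}^{\min}(\Phi)$. Letting
$j\to\infty$ and then $p\downarrow0$ gives
$S_0^{\min}(\Phi)\le S_0(\omega)\le\lim_jS_{p_j}^{\min}(\Phi)
\le S_0^{\min}(\Phi)$.
\end{proof}

A \emph{Ginibre matrix} is an $N\times N$ matrix with independent
centered circular complex Gaussian entries of variance $1/N$. The phrase
``with high probability'' refers to $N\to\infty$ with all other
parameters fixed. We use three standard facts about independent Ginibre
matrices $G,G_1,G_2,\dots$
\begin{enumerate}[label=(G\arabic*)]
\item For large $N$, $\mb E\|G\|^r\le3^r$ for all $1\le r\le\sqrt N$.
This follows from $\mb E\|G\|\le2\sqrt2$ and Gaussian
concentration~\cite{DS}.
\item For fixed $d\ge2$, the extreme eigenvalues of
$d^{-1}\sum_{a=1}^dG_a^*G_a$ converge in probability to
$(1\pm d^{-1/2})^2$~\cite{BS}. Hence this matrix is within $3/\sqrt d$
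of $I$ with high probability.
\item Normalized traces of fixed products of the $G_a$ and $G_a^*$
converge in probability to those of free circular variables. The limit
is the number of noncrossing pairings that match each $G_a$ with a
$G_a^*$~\cite{MS}.
\end{enumerate}

A \emph{word} $F(X_1,\dots,X_\ell)$ on $(\mb C^N)^{\otimes h}$ is a
product, in a fixed order, of $\ell$ operators, the $i$th of which is
$X_i$ or $X_i^T$ acting on a specified tensor factor. Several of them
may act on the same factor. The next lemma is proved in
Appendix~\ref{app:gaussian}.

\begin{lemma}[Norms of Gaussian words]\label{lem:gaussian}
Fix $K,h,n\ge1$, a word $F$ of length $n$, and a word $F'$ of length
$2n$. Let $G_1,\dots,G_K$ be independent Ginibre matrices. For
coefficient arrays $c,c'$, put
\[
 T_c=\sum_{\alpha\in[K]^n}c_\alpha F(G_{\alpha_1},\dots,G_{\alpha_n}),
 \qquad
 T'_{c'}=\sum_{\alpha,\beta\in[K]^n}c'_{\alpha\beta}
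 F'(G_{\alpha_1},\dots,G_{\alpha_n},
 \overline G_{\beta_1},\dots,\overline G_{\beta_n}).
\]
With high probability, simultaneously for all $c$ and $c'$,
\begin{align}
 \|T_c\|&\le2\cdot4^n\|c\|_2,\label{eq:holomorphic}\\
 \|T'_{c'}-\mb ET'_{c'}\|&\le2\cdot16^nK^{(n-1)/2}\|c'\|_2.
 \label{eq:centered}
\end{align}
Here the expectation is taken with the coefficients held fixed.
\end{lemma}

\section{Output moments of products of Gaussian maps}\label{sec:moments}

Fix integers $R,s,d$. Put $k=sd$ and $\mc H=(\mb C^N)^{\otimes s}$, and
identify $[k]$ with $[s]\times[d]$. For $x\in[k]$, let $t(x)\in[s]$ be
its first coordinate. For $j\in[R]$ and $x\in[k]$, let $Z_{j,x}^+$ be a
Ginibre matrix acting on factor $t(x)$ of $\mc H$, all these matrices
being independent. Define
\begin{equation}\label{eq:V}
 Z_{j,x}^-:=(Z_{j,x}^+)^T,\qquad
 V_j^\pm:=\frac1{\sqrt k}\sum_{x\in[k]}|x\rangle\otimes Z_{j,x}^\pm.
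\end{equation}
By (G2), for $d\ge2$ and with high probability,
\begin{equation}\label{eq:near-isometry}
 \|(V_j^\pm)^*V_j^\pm-I\|\le3/\sqrt d.
\end{equation}

A \emph{list} is a sequence $w=((j_1,\epsilon_1),\dots,(j_n,\epsilon_n))$
of indices and signs, with repetitions allowed. Positions $u,v$ are
\emph{partners} if $j_u=j_v$ and $\epsilon_u\ne\epsilon_v$. If $(j,+)$
occurs $a_j$ times and $(j,-)$ occurs $b_j$ times, the largest number of
disjoint pairs of partners is
\[
 \mu(w):=\sum_j\min\{a_j,b_j\}.
\]
For $\bx\in[k]^n$, put $Z_\bx:=\bigotimes_{u=1}^nZ_{j_u,x_u}^{\epsilon_u}$.

To combine two families later, we include an arbitrary fixed channel
$\Theta$ with input space $\mc H'$ and output dimension $D$. Put
$\lambda:=De^{-S_\infty^{\min}(\Theta)}\in[1,D]$. For a unit vector
$\psi\in\mc H^{\otimes n}\otimes\mc H'$ and an operator $X$ on
$\mc H^{\otimes n}$, define the $D\times D$ matrix
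\[
 \langle X\rangle:=D\,\Theta\bigl(\Tr_{\mc H^{\otimes n}}
 [(X\otimes I)|\psi\rangle\langle\psi|]\bigr).
\]
The map $X\mapsto\langle X\rangle$ is positive, with
$\langle I\rangle\le\lambda I$ and $\tr\langle I\rangle=1$. A positive
map attains its norm at the identity, so
$\|\langle X\rangle\|\le\lambda\|X\|$. Finally, put
\begin{equation}\label{eq:M}
 M:=\sum_{\bx,\by\in[k]^n}|\bx\rangle\langle\by|\otimes
 \langle Z_\by^*Z_\bx\rangle\ge0.
\end{equation}
Thus $M/(k^nD)$ is the unnormalized output obtained from $\psi$ by
applying $\bigotimes_uV_{j_u}^{\epsilon_u}$, tracing out
$\mc H^{\otimes n}$, and applying $\Theta$.

\begin{theorem}[Moment bound]\label{thm:moments}
Fix integers $R,L\ge1$ and $q\ge2$, a number $\eta>0$, and a finite set
of channels $\Theta$. Let $s$ be sufficiently large, and let $d$ be
sufficiently large depending on $s$. With high probability,
\[
 \tr M^q\le(1+\eta)\bigl(2^{\mu(w)}\lambda\bigr)^{q-1}
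\]
for all lists $w$ of length $1\le n\le L$, all the given $\Theta$, and
all unit vectors $\psi$.
\end{theorem}

\begin{proof}
There are finitely many choices of $w$ and $\Theta$, so we fix them and
write $\mu=\mu(w)$. Let $M_0$ be the Hermitian matrix obtained from
\eqref{eq:M} by replacing $Z_\by^*Z_\bx$ with the deterministic operator
$\mb E[Z_\by^*Z_\bx]$. All estimates below are uniform in $\psi$.

\medskip\noindent\textbf{Step 1: replacing $M$ by $M_0$.}
Once the factors $t(x_u)$ and $t(y_u)$ are fixed, $Z_\bx$ and
$Z_\by^*Z_\bx$ are words as in Lemma~\ref{lem:gaussian}, with $K=Rk$.
Summing over these choices and applying Cauchy--Schwarz gives, with high
probability and for all $c,c'$,
\begin{align}
 \Bigl\|\sum_\bx c_\bx Z_\bx\Bigr\|&\le2\cdot4^ns^{n/2}\|c\|_2,
 \label{eq:step1a}\\
 \Bigl\|\sum_{\bx,\by}c'_{\bx\by}
 \bigl(Z_\by^*Z_\bx-\mb E[Z_\by^*Z_\bx]\bigr)\Bigr\|
 &\le2\cdot16^ns^n(Rk)^{(n-1)/2}\|c'\|_2.\label{eq:step1b}
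\end{align}
View $M$ as a $D\times D$ array of $k^n\times k^n$ matrices. The
quadratic form of a diagonal block at $\varphi$ is a diagonal entry of
$\langle T^*T\rangle$, where $T=\sum_\bx\overline\varphi_\bx Z_\bx$.
The norm of a positive block matrix is at most the sum of the norms of
its diagonal blocks, so \eqref{eq:step1a} gives
$\|M\|\le4D\lambda(16s)^n$. By \eqref{eq:step1b} and duality, each block
of $M-M_0$ has Euclidean norm at most
$2\lambda(16s)^n(Rk)^{(n-1)/2}$. Consequently,
\begin{equation}\label{eq:replace}
 \|M\|\le C,\qquad\bigl(\tr(M-M_0)^2\bigr)^{1/2}\le C/\sqrt d,
\end{equation}
where $C$ may depend on $s$ but not on $d$ or $N$.

\medskip\noindent\textbf{Step 2: a bound on $M_0$ independent of $s$.}
By Wick's formula, $\mb E[Z_\by^*Z_\bx]=\sum_\pi O_{\pi,\bx}$, where
$\pi$ runs over the permutations of $[n]$ with $j_{\pi(u)}=j_u$ and
$y_{\pi(u)}=x_u$ for all $u$. The operator $O_{\pi,\bx}$ is the
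expectation of the same word after the Ginibre matrices in position $u$
of $Z_\bx$ and position $\pi(u)$ of $Z_\by$ are both replaced by $G_u$,
with $G_1,\dots,G_n$ independent. Hence $\|O_{\pi,\bx}\|\le9^n$ by
(G1). For fixed $\pi$, the map $\bx\mapsto\by$ is a bijection. It
follows that
\[
 \|M_0\|\le B:=n!\,9^n\lambda.
\]
Let $\Pi$ project onto the span of the spaces $|\bx\rangle\otimes\mb C^D$
for which $t(x_1),\dots,t(x_n)$ are distinct. Since $M_0$ links $\bx$
only to its permutations, it commutes with $\Pi$. Also,
$\tr(I-\Pi)\le n^2/s$.

\medskip\noindent\textbf{Step 3: counting cycles.}
We claim that
\begin{equation}\label{eq:cycle-bound}
 \|M_0\Pi\|\le\lambda\bigl(2^\mu+O_n(1/N)\bigr).
\end{equation}
Fix $\bx$ with distinct $t(x_u)$. Then $O_{\pi,\bx}$ is a tensor product
over $u$, whose $u$th term acts on factor $t(x_u)$ of the copies $u$ and
$\pi(u)$ of $\mc H$. This term is:
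\begin{itemize}
\item $\mb E[G^*G]=I$, if $\pi(u)=u$;
\item the projection $\mb E[G\otimes\overline G]=\psi_N^+$, if $u$ and
$\pi(u)$ are partners;
\item $\mb E[G\otimes G^*]$, which is $1/N$ times the swap, otherwise.
\end{itemize}
Permutations with a term of the third kind contribute at most
$n!\lambda/N$ to $\|M_0\Pi\|$, and we discard them. For partners $u,v$,
write $Q_{u,v}$ for the projection $\psi_N^+$ on factor $t(x_u)$ of
copies $u$ and $v$. The remaining nonzero blocks are
\[
 B_{\bx\by}=\Bigl\langle\prod_{u:\pi(u)\ne u}Q_{u,\pi(u)}\Bigr\rangle,
\]
where $\pi$ is determined by $\bx$ and $\by$. They satisfy
$B_{\bx\by}=B_{\by\bx}\ge0$. For a positive matrix $A$, we have
$2|\langle\xi,A\xi'\rangle|\le\langle\xi,A\xi\rangle
+\langle\xi',A\xi'\rangle$. Applied to each block, this bounds the norm
of $[B_{\bx\by}]$ by $\max_\bx\|\sum_\by B_{\bx\by}\|$. It therefore
suffices to prove
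\begin{equation}\label{eq:row-sum}
 \Bigl\|\sum_\pi\prod_{u:\pi(u)\ne u}Q_{u,\pi(u)}\Bigr\|
 \le2^\mu+O_n(1/N),
\end{equation}
where $\pi$ sends each position to itself or to a partner.

For fixed $u$ and $v\ne v'$, we have $\|Q_{u,v}Q_{u,v'}\|=1/N$. Regard
these projections as acting on the $n$ copies of factor $t(x_u)$, choose
isometries $J_v$ onto their ranges, and form the row $J=[J_v]_v$. Then
$J^*J=I+O_n(1/N)$. The blocks of $J(J^*J)^{-1/2}$ give mutually
orthogonal projections $\widetilde Q_{u,v}=Q_{u,v}+O_n(1/N)$. Different
$u$ involve different tensor factors, so all the $\widetilde Q_{u,v}$
commute. Replacing $Q$ by $\widetilde Q$ in \eqref{eq:row-sum} costs
$O_n(1/N)$.

On a joint eigenspace, each $u$ has at most one partner $v=\phi(u)$ with
$\widetilde Q_{u,v}=1$. The sum then counts the permutations whose
nontrivial cycles are cycles of the partial map $\phi$. The cycles of
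$\phi$ are disjoint, and each contains a pair of partners. There are
thus at most $\mu$ of them, and at most $2^\mu$ such permutations. This
proves \eqref{eq:row-sum} and \eqref{eq:cycle-bound}.

\medskip\noindent\textbf{Step 4: the $q$th moment.}
In this step, implicit constants may depend on $s$ but not on $d$ or
$N$. Telescoping $M^{q-1}-M_0^{q-1}$ and using \eqref{eq:replace} gives
$\tr M^q=\tr(MM_0^{q-1})+O(d^{-1/2})$. Steps~2 and~3 give
\[
 M_0^{q-1}\le\bigl((2^\mu\lambda)^{q-1}+O(1/N)\bigr)I+B^{q-1}(I-\Pi).
\]
We have $\tr M\le(1+3/\sqrt d)^n$ by \eqref{eq:near-isometry}, and
$\tr(M(I-\Pi))\le Bn^2/s+O(d^{-1/2})$ by \eqref{eq:replace}. Since
$M\ge0$,
\[
 \tr M^q\le(2^\mu\lambda)^{q-1}+\frac{B^qn^2}s+O(d^{-1/2})+O(1/N).
\]
As $2^\mu\lambda\ge1$, choosing $s$, then $d$, and then $N$ large
completes the proof.
\end{proof}

\section{Matched pairs of channels}\label{sec:pairs}

We now make \eqref{eq:intro-matching} precise. Given pairs of channels
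$(\Lambda_j^+,\Lambda_j^-)$ with output dimension $k_j$, and a list $w$,
put $\Lambda_w:=\bigotimes_u\Lambda_{j_u}^{\epsilon_u}$ and
$k_w:=\prod_uk_{j_u}$.

\begin{proposition}[Matched pairs]\label{prop:pairs}
For all integers $R,L\ge1$ and every $\eta>0$, there are
$p_*\in(1,\infty)$ and $2R$ pairs of channels, $R$ called low and $R$
called high, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every list $w$ of length at most $L$, with indices in $[2R]$,
satisfies
\[
 \Smin(\Lambda_w)\ge\log k_w-\mu(w)\log2-\eta
\]
for $p\in[0,p_*+1]$. If $w$ involves only high pairs, this holds for all
$p\in[0,\infty]$.
\item The inequality
\[
 \Smin(\Lambda_j^+\otimes\Lambda_j^-)\le2\log k_j-\log2+\eta
\]
holds for all $p\in[0,\infty]$ if $j$ is low, and for
$p\in[p_*,\infty]$ if $j$ is high.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct the high pairs first. The low pairs are then built with
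new, larger parameters. In both cases, $\Omega$ denotes the unit Bell
vector in $\mc H\otimes\mc H$.

\medskip\noindent\textbf{Step 1: the high pairs and their lower bound.}
In the setting of Section~\ref{sec:moments}, put $D_0=\dim\mc H$ and
define operators on $\mc H\otimes\mc H$ by
\[
 W_j^\pm:=\frac1{\sqrt k}\sum_xZ_{j,x}^\pm\otimes(Z_{j,x}^\pm)^*,
 \qquad C_j^\pm:=(W_j^\pm)^*W_j^\pm.
\]
Suppressing the index and sign, the normalized partial trace of $C$ over
the second factor is
\[
 A=\frac1k\sum_{x,y}\tr(Z_yZ_x^*)\,Z_y^*Z_x.
\]
By (G3), $\tr(Z_yZ_x^*)\to\delta_{xy}$ in probability. Together with
\eqref{eq:near-isometry}, this gives $\|A-I\|\le4/\sqrt d$ with high
probability. For $d>16$, let $\Lambda_j^\pm$ be the channel with Choi
matrix $J=D_0^{-1}(A^{-1/2}\otimes I)C(A^{-1/2}\otimes I)$, the first
factor being the input. Its output dimension is $k_j=D_0$.

The largest output eigenvalue of a channel is the maximum of the
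quadratic form of its Choi matrix over unit vectors $\psi\otimes\varphi$
that are products between input and output. For a list of length $n$ and
unit vectors $\psi,\varphi\in\mc H^{\otimes n}$,
\[
 \Bigl\langle\psi\otimes\varphi\Big|\bigotimes_uC_{j_u}^{\epsilon_u}
 \Big|\psi\otimes\varphi\Bigr\rangle
 =\frac1{k^n}\sum_{\bx,\by}\langle\psi|Z_\by^*Z_\bx|\psi\rangle
 \langle\varphi|Z_\by Z_\bx^*|\varphi\rangle
 \le\bigl(\tr M^2\,\tr\widetilde M^2\bigr)^{1/2}.
\]
Here $M$ is \eqref{eq:M} with $\Theta$ the identity on $\mb C$, and
$\widetilde M$ is the same matrix for $\varphi$ and the adjoint family
$((Z_{j,x}^\pm)^*)$. The adjoint family has the same distribution as the
original one. Theorem~\ref{thm:moments}, with $q=2$ and any tolerance
$\eta'>0$, applies to both and gives
\[
 e^{-S_\infty^{\min}(\Lambda_w)}
 \le D_0^{-n}(1-4/\sqrt d)^{-n}(1+\eta')2^{\mu(w)}.
\]
For small $\eta'$ and large $s,d$, property (i) therefore holds with
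high probability for the high pairs at $p=\infty$, with error $\eta/2$.
It follows for all $p$ by monotonicity.

\medskip\noindent\textbf{Step 2: the Bell estimate for a high pair.}
Write $W=W_j^+$, so that $W_j^-=W^T$ and $(C_j^-)^T=WW^*$. Test the
product Choi matrix on $\varphi=\Omega$ and on the unit vector $\psi$
proportional to $(A_j^+\otimes A_j^-)^{1/2}\Omega$. This gives
\[
 e^{-S_\infty^{\min}(\Lambda_j^+\otimes\Lambda_j^-)}
 \ge D_0^{-2}(1+4/\sqrt d)^{-2}\tr(W^*WWW^*).
\]
The last trace equals
\[
 \frac1{k^2}\sum_{x,x',y,y'}
 \tr(Z_y^*Z_xZ_{x'}Z_{y'}^*)\,\tr(Z_yZ_x^*Z_{x'}^*Z_{y'}).
\]
Apply (G3) on each tensor factor. Both traces in a summand tend to $1$
if $(y,y')=(x,x')$, or if $(y,y')=(x',x)$ and $t(x)\ne t(x')$. Otherwise
they tend to $0$. Thus $\tr(W^*WWW^*)\to2-1/s$ in probability. For large
$s,d,N$, we may fix a realization satisfying Step~1 and also (ii) at
$p=\infty$ with error $\eta/2$. Choose $p_*>1$ with
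$2\log D_0/(p_*-1)\le\eta/2$. The inequality
$S_p\le\frac p{p-1}S_\infty$ then gives (ii) for $p\ge p_*$.

\medskip\noindent\textbf{Step 3: the low pairs and mixed lists.}
Apply Theorem~\ref{thm:moments} to a new family of matrices, with an
integer $q\ge p_*+1$ and a tolerance $\eta'$. Let $\Theta$ range over
the products of at most $L$ of the high channels just fixed, including
the empty product. Define the low channel $\Lambda_j^\pm$ by applying
the isometry $V(V^*V)^{-1/2}$, with $V=V_j^\pm$ from \eqref{eq:V}, and
tracing out $\mc H$. Its output dimension is $k_j=k$.

Split a list $w$ into its low part $w'$, of length $n$, and its high
part $w''$. By Step~1, we may assume $n\ge1$. Put
$\Theta=\Lambda_{w''}$. By \eqref{eq:near-isometry}, the output of
$\Lambda_w$ on a pure input has the form $\omega=cM/(k^nD)$ for some
unit $\psi$ and some $0<c\le(1-3/\sqrt d)^{-n}$. For small $\eta'$ and
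large $d$, it follows that
\[
 S_q(\omega)
 \ge\log(k^nD)-\log\bigl(2^{\mu(w')}\lambda\bigr)-\frac\eta2
 =n\log k-\mu(w')\log2+S_\infty^{\min}(\Theta)-\frac\eta2.
\]
Since $\mu(w)=\mu(w')+\mu(w'')$, Step~1 now gives (i) for all $p\le q$.

\medskip\noindent\textbf{Step 4: the rank estimate for a low pair.}
Use the input proportional to
$((V_j^+)^*V_j^+\otimes(V_j^-)^*V_j^-)^{1/2}\Omega$. With
$Z_x=Z_{j,x}^+$, its Stinespring image is proportional to
\[
 \sum_{x,y}|x,y\rangle\otimes(Z_x\otimes Z_y^T)\Omega
 =\sum_{x,y}|x,y\rangle\otimes(Z_xZ_y\otimes I)\Omega.
\]
The output rank is therefore the dimension of the span of the $Z_xZ_y$.
Since $Z_xZ_y=Z_yZ_x$ when $t(x)\ne t(y)$, this dimension is at most
\[
 \binom s2d^2+sd^2=\frac{k^2}2\Bigl(1+\frac1s\Bigr).
\]
For $s\ge1/\eta$, this proves (ii) at $p=0$, and hence at every order.
\end{proof}

\section{Entropy offsets}\label{sec:offsets}

A single R\'enyi entropy is a monotone function of $p$. Differences of
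two such functions are essentially unrestricted.

\begin{proposition}\label{prop:offsets}
Let $(f_v)$ be finitely many continuous real functions on $[0,\infty]$,
and let $\eta>0$. There are finite-dimensional states $\sigma_0$ and
$(\sigma_v)$ such that
\[
 |S_p(\sigma_v)-S_p(\sigma_0)-f_v(p)|\le\eta
 \qquad\text{for all }v\text{ and all }p\in[0,\infty].
\]
\end{proposition}

\begin{proof}
It suffices to approximate each $f_v$ by some
$S_p(\sigma_v')-S_p(\tau_v)$. We can then take
$\sigma_0=\bigotimes_v\tau_v$ and
$\sigma_v=\sigma_v'\otimes\bigotimes_{u\ne v}\tau_u$. Put
$\theta=p-1\in[-1,\infty]$, and let $\mc G$ be the uniform closure of
the set of all entropy differences, viewed as functions of $\theta$.
Tensor products show that $\mc G$ is an additive group.

Let $X$ take finitely many real values $x_i$ with probabilities $w_i>0$.
Put $\kappa_X(\theta):=\theta^{-1}\log\mb Ee^{\theta X}$, extended
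continuously by $\kappa_X(0)=\mb EX$ and $\kappa_X(\infty)=\max_ix_i$.
For a large integer $Q$, let $\sigma$ have eigenvalue $w_i/m_i$ with
multiplicity $m_i=\lceil Qw_ie^{-x_i}\rceil$. Then
\[
 S_p(I_Q/Q)-S_p(\sigma)=\kappa_{X_Q}(\theta),
\]
where $X_Q$ takes the values $\log(Qw_i/m_i)$ with probabilities $w_i$.
These values tend to $x_i$ as $Q\to\infty$, and
$|\kappa_{X_Q}-\kappa_X|\le\max|X_Q-X|$. Hence $\kappa_X\in\mc G$. In
particular, $\mc G$ contains the constants.

Now let $Y$ be Poisson with mean $c>0$, let $x>0$, and take
$X=-x\min\{Y,T\}$ for an integer $T$. As $T\to\infty$, the functions
$\kappa_X$ decrease pointwise on $[-1,\infty]$ to $-c\,h_x$, where
\[
 h_x(\theta):=\frac{1-e^{-\theta x}}\theta=\int_0^xe^{-\theta y}\,dy,
 \qquad h_x(0)=x,\quad h_x(\infty)=0.
\]
The limit is continuous, so convergence is uniform by Dini's theorem. As
$c>0$ is arbitrary, the closed group $\mc G$ contains the closed real
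linear span of $1$ and the $h_x$. Difference quotients of $h_x$ in $x>0$
converge uniformly to $e^{-\theta x}$. These exponentials and the
constants span an algebra that separates the points of $[-1,\infty]$. By
the Stone--Weierstrass theorem, $\mc G$ contains every continuous real
function.
\end{proof}

\section{Proof of the main results}\label{sec:main-proof}

\subsection{Prescribing the gap at all orders}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditions (b) and (c) imply that $g_p$ is nonnegative and
nondecreasing. Let $g_*$ be the maximum of $g$. Choose an integer
$b\ge1$ such that $\gamma:=b\log2\ge2g_*$, and put
$\eta:=\varepsilon/((b+3)L)$.

\medskip\noindent\textbf{Step 1: the channels.}
For each $\be\in\mc N$ with $|\be|\ge2$, take two paths on $|\be|$
vertices, one called low and one called high. All paths are disjoint.
Color each so that $e_i$ of its vertices have color $i$. We write
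$\be(c)$ for the vector associated with a path $c$.

Apply Proposition~\ref{prop:pairs} with tolerance $\eta$ and list length
$2bL$. Take $R$ large enough that every edge can receive $b$ pairs of
its own, low or high according to its path. For each pair, give
$\Lambda_j^+$ to one endpoint of the edge and $\Lambda_j^-$ to the
other. Let $\Gamma_v$ be the product of the at most $2b$ channels given
to vertex $v$, and let $D_v$ be its output dimension.

Put $Y:=L(g_*+\max_v\log D_v)$. For a path $c$ with $\be=\be(c)$ and a
vertex $v$ of $c$, define the continuous functions
\begin{align}
 \chi_c(p)&:=\max\Bigl\{0,1-\frac{g_p(\be)}\varepsilon\Bigr\}
 +\mathbf 1_{\{c\text{ low}\}}\min\bigl\{1,\max\{0,p-p_*\}\bigr\},\notag\\
 f_v(p)&:=-\log D_v+\frac\gamma2\deg v-\frac{g_p(\be)}{|\be|}
 +2\eta+Y\chi_c(p).\label{eq:fv}
\end{align}
Choose $\sigma_0$ and $\sigma_v$ by Proposition~\ref{prop:offsets}, with
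tolerance $\eta$. Let $\Phi_i$ be the switch between the channel with
one-dimensional input that prepares $\sigma_0$ and the channels
$\rho\mapsto\Gamma_v(\rho)\otimes\sigma_v$, where $v$ runs over the
vertices of color $i$.

A \emph{selection} for $\bn\in\mc N$ is a family $a=(a_v)$ of
nonnegative integers whose sum over the vertices of color $i$ is at most
$n_i$, for every $i$. It records how many uses choose each branch $v$;
the other uses prepare $\sigma_0$. Repeated application of
Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:selection}
 \Smin(\Phi^{\otimes\bn})=|\bn|S_p(\sigma_0)-\max_aE_p(a),
\end{equation}
where
\[
 E_p(a):=-\Smin\Bigl(\bigotimes_v\Gamma_v^{\otimes a_v}\Bigr)
 -\sum_va_v\bigl(S_p(\sigma_v)-S_p(\sigma_0)\bigr),
 \qquad E_p(0)=0.
\]

\medskip\noindent\textbf{Step 2: the upper bound.}
We show that $E_p(a)\le g_p(\bn)$ for every selection $a\ne0$. If
$p>p_*+1$ and $a$ uses a low path $c$, then $\chi_c(p)\ge1$. Since
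entropies are nonnegative,
\[
 E_p(a)\le\sum_va_v(\eta-f_v(p))
 \le L\Bigl(g_*+\max_v\log D_v\Bigr)-Y=0.
\]
In every other case, Proposition~\ref{prop:pairs}(i) applies to the list
defining $\bigotimes_v\Gamma_v^{\otimes a_v}$. For this list,
$\mu=b\sum_{uv}\min\{a_u,a_v\}$, where the sum is over all edges.
Dropping the nonnegative terms $Y\chi_c$ from \eqref{eq:fv}, we obtain
\begin{align*}
 E_p(a)
 &\le\eta+\gamma\sum_{uv}\min\{a_u,a_v\}
 +\sum_c\sum_{v\in c}a_v
 \Bigl(\frac{g_p(\be(c))}{|\be(c)|}-\frac\gamma2\deg v-\eta\Bigr)\\
 &\le\sum_c\Bigl[\frac{g_p(\be(c))}{|\be(c)|}\sum_{v\in c}a_v
 -\frac\gamma2\sum_{uv\in c}|a_u-a_v|\Bigr].
\end{align*}
The second line uses $\sum_va_v\ge1$ and
$2\min\{a_u,a_v\}=a_u+a_v-|a_u-a_v|$.

Let $\underline a_c$ and $\overline a_c$ be the smallest and largest
values of $a$ on $c$. Since $c$ is connected and $\gamma\ge2g_*$, the
bracket is at most
\[
 g_p(\be(c))\,\overline a_c-\frac\gamma2(\overline a_c-\underline a_c)
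 \le g_p(\be(c))\,\underline a_c.
\]
Counting colors gives $\sum_c\underline a_c\,\be(c)\le\bn$
coordinatewise. Superadditivity and monotonicity now yield
\[
 E_p(a)\le\sum_c\underline a_c\,g_p(\be(c))\le g_p(\bn).
\]
For $|\bn|=1$, this and \eqref{eq:selection} show that
$\Smin(\Phi_i)=S_p(\sigma_0)$. Hence, for every $\bn\in\mc N$,
\begin{equation}\label{eq:gap-selection}
 0\le\Delta_p(\bn)=\max_aE_p(a)\le g_p(\bn).
\end{equation}

\medskip\noindent\textbf{Step 3: the lower bound.}
By \eqref{eq:gap-selection}, we may assume $g_p(\bn)>\varepsilon$, so
that $|\bn|\ge2$. Let $c$ be the low path for $\bn$ if $p\le p_*$, and
the high path otherwise. Then $\chi_c(p)=0$. Select each vertex of $c$
once. Proposition~\ref{prop:pairs}(ii) and \eqref{eq:subadditivity} give
\[
 \Smin\Bigl(\bigotimes_{v\in c}\Gamma_v\Bigr)
 \le\sum_{v\in c}\log D_v-(|\bn|-1)\gamma+bL\eta.
\]
Since the degrees on $c$ sum to $2(|\bn|-1)$, equation \eqref{eq:fv}
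gives
\[
 \sum_{v\in c}\bigl(S_p(\sigma_v)-S_p(\sigma_0)\bigr)
 \le-\sum_{v\in c}\log D_v+(|\bn|-1)\gamma-g_p(\bn)+3L\eta.
\]
Adding the two inequalities shows that
$\Delta_p(\bn)\ge g_p(\bn)-(b+3)L\eta=g_p(\bn)-\varepsilon$.

\medskip\noindent\textbf{Step 4: strong additivity.}
If $g_p$ vanishes on $\mc N$, then $\chi_c(p)\ge1$ for all $c$. Thus
$f_v(p)\ge2\eta$ and $S_p(\sigma_v)\ge S_p(\sigma_0)$ for every $v$. For
any channel $\Psi$, Lemma~\ref{lem:basic}(ii) gives
\[
 S_p(\sigma_v)+\Smin(\Gamma_v\otimes\Psi)\ge S_p(\sigma_0)+\Smin(\Psi).
\]
The branch that prepares $\sigma_0$ attains the right-hand side. By
Lemma~\ref{lem:basic}(i),
$\Smin(\Phi_i\otimes\Psi)=\Smin(\Phi_i)+\Smin(\Psi)$.
\end{proof}

\subsection{Prescribing the entropies for $0<p<1$}

For $p<1$, an unlikely branch with a large output can dominate
$\Tr\omega^p$. Erasure therefore subtracts a chosen amount of entropy,
which appending a state cannot do.

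\begin{proof}[Proof of Theorem~\ref{thm:entropies}]
Let $f_*$ be the maximum of $f$. Put
$\eta:=\min\{\varepsilon,\frac12\log2\}$, and choose an integer $b\ge1$
with $b(\log2-\eta)\ge f_*$.

\medskip\noindent\textbf{Step 1: the channels.}
For each $\be\in\mc N$, take a separate complete graph on a set
$\mc V_\be$ of $|\be|$ vertices, $e_i$ of which have color $i$. Apply
Proposition~\ref{prop:pairs} with tolerance $\eta$ and list length
$bL^2$. Give each edge $b$ low pairs of its own, split between its
endpoints as before. Let $\Gamma_v$ be the product of the channels at
$v$, with a maximally mixed state appended so that its output dimension
$D_v$ is at least $e^{f_*}$. For $v\in\mc V_\be$, define
$\delta_v\in(0,1]$ and a channel $\Xi_v$ by
\begin{equation}\label{eq:erasure}
 \delta_v^pD_v^{1-p}=e^{(1-p)f(\be)},\qquad
 \Xi_v(\rho):=(1-\delta_v)\Tr\rho\ \oplus\ \delta_v\Gamma_v(\rho).
\end{equation}
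Let $\Phi_i$ be the switch between the $\Xi_v$ with $v$ of color $i$.

\medskip\noindent\textbf{Step 2: the upper bound.}
Use each vertex of $\mc V_\bn$ once, with a minimizing input on each
matched pair. The output $\omega$ is a direct sum over the set
$U\subseteq\mc V_\bn$ of unerased vertices. The block for $U$ has weight
at most $\prod_{v\in U}\delta_v$. Its normalized state is a tensor
product over the pairs and the appended states. Each edge inside $U$
saves at least $f_*$ by Proposition~\ref{prop:pairs}(ii), so the entropy
of this state is at most $\sum_{v\in U}\log D_v-\binom{|U|}2f_*$. By
\eqref{eq:erasure} and the inequality $|U|-\binom{|U|}2\le1$,
\[
 \Tr\omega^p\le\sum_U
 \exp\Bigl((1-p)\Bigl[|U|f(\bn)-\binom{|U|}2f_*\Bigr]\Bigr)
 \le2^{|\bn|}e^{(1-p)f(\bn)}.
\]
This is the required upper bound.

\medskip\noindent\textbf{Step 3: the lower bound.}
By Lemma~\ref{lem:basic}(i), it suffices to consider
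$\bigotimes_v\Xi_v^{\otimes a_v}$, where the $a_v$ of color $i$ sum to
$n_i$. For each $\be$, choose a vertex $v_\be\in\mc V_\be$ with the
largest multiplicity, and call that multiplicity $\alpha_\be$. By
Lemma~\ref{lem:basic}(ii), discarding the uses of all other vertices
does not increase the minimum output entropy.

The remaining list contains no partners, so $\mu=0$. For any output
$\omega$ of the remaining product, keep only the block in which nothing
is erased. Proposition~\ref{prop:pairs}(i) and \eqref{eq:erasure} give
\[
 \Tr\omega^p\ge e^{-(1-p)\eta}\prod_\be
 \bigl(\delta_{v_\be}^pD_{v_\be}^{1-p}\bigr)^{\alpha_\be},
 \qquad\text{so}\qquad
 S_p(\omega)\ge\sum_\be\alpha_\be f(\be)-\eta.
\]
For $1\le l\le\alpha_\be$, let $\bn^{\be,l}$ count the colors in
$\{v\in\mc V_\be:a_v\ge l\}$. These vectors are nonzero, satisfy
$\bn^{\be,l}\le\be$, and sum to $\bn$. Hence
\[
 f(\bn)\le\sum_{\be,l}f(\bn^{\be,l})\le\sum_\be\alpha_\be f(\be),
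\]
and $\Smin(\Phi^{\otimes\bn})\ge f(\bn)-\varepsilon$.
\end{proof}

\appendices

\section{Norms of Gaussian words}\label{app:gaussian}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
We treat the two estimates together. Fix a coefficient array of
Euclidean norm one. For \eqref{eq:holomorphic}, put $X=T_c$, $\ell=n$,
and $B=1$. For \eqref{eq:centered}, put $X=T'_{c'}-\mb ET'_{c'}$,
$\ell=2n$, and $B=K^{(n-1)/2}$.

\medskip\noindent\textbf{Step 1: the Wick expansion.}
Expand $\mb E\Tr(X^*X)^r$ using
\[
 \mb E\bigl[(G_\alpha)_{ab}\overline{(G_\beta)_{a'b'}}\bigr]
 =\delta_{\alpha\beta}\,\frac{\delta_{aa'}\delta_{bb'}}N,
 \qquad
 \mb E\bigl[(G_\alpha)_{ab}(G_\beta)_{a'b'}\bigr]=0.
\]
Without centering, the result is a sum over all pairings $\pi$ between
the unconjugated and conjugated matrices in the $2r$ copies of $X$ and
$X^*$. The sums over matrix labels and over matrix entries separate, so
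each term is a product $w_\pi v_\pi$. Here $w_\pi$ is the contraction,
along $\pi$, of $r$ copies of the coefficient array and $r$ copies of
its conjugate. The factor $v_\pi$ does not depend on $K$ or on the
coefficients. It is nonnegative, because every entry of a word is a
polynomial with nonnegative coefficients in the entries of its
arguments.

The sum of $v_\pi$ over all pairings is the uncentered moment for $K=1$
with coefficient $1$. A word evaluated at one Ginibre matrix $G$ and its
conjugate has norm at most $\|G\|^\ell$. Therefore
\begin{equation}\label{eq:vsum}
 \sum_\pi v_\pi\le N^h\,\mb E\|G\|^{2\ell r}.
\end{equation}

\medskip\noindent\textbf{Step 2: the coefficient contractions.}
Call a pair \emph{internal} if both of its members lie in the same one
of the $2r$ copies. In the first case there are no internal pairs, since
the matrices in each copy are either all conjugated or all unconjugated.

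In the second case, let $I(\pi)$ be the set of copies that are paired
entirely internally. Expanding the centering multiplies the term of
$\pi$ by $\sum_{A\subseteq I(\pi)}(-1)^{|A|}$. Thus only pairings with
$I(\pi)=\varnothing$ survive, and in these each copy has at most $n-1$
internal pairs.

Contracting an internal pair increases the Euclidean norm of an array by
a factor of at most $\sqrt K$. Contracting two arrays along all their
shared indices gives an array whose norm is at most the product of their
norms. Both statements follow from Cauchy--Schwarz. Performing the
internal contractions first and then merging the arrays one at a time
shows that $|w_\pi|\le B^{2r}$ for every surviving pairing.

\medskip\noindent\textbf{Step 3: from moments to norms.}
Take $r=\lceil\log^2N\rceil$. By \eqref{eq:vsum}, Step~2, and (G1),
$\mb E\|X\|^{2r}\le N^h(3^\ell B)^{2r}$ for large $N$. Markov's
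inequality gives
\[
 \mb P\bigl(\|X\|>4^\ell B\bigr)\le N^h(3/4)^{2\ell r}\longrightarrow0.
\]
The unit sphere of coefficient arrays has a finite $\frac12$-net that
does not depend on $N$. With high probability, $\|X\|\le4^\ell B$ at
every point of this net. Since $X$ is linear in the coefficients,
$\|X\|\le2\cdot4^\ell B$ on the whole sphere.
\end{proof}

\end{document}
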